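\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Assign}{\mathsf{Assign}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}

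\begin{document}
\sloppy

\title{Computing Crisp Bisimulations for Fuzzy Structures\\ in Subquadratic Quantum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bisimulations are usually computed by partition refinement, in time nearly linear in the number of edges. For a dense graph with $n$ vertices this is about $n^2$, and classical algorithms need $\Omega(n^2)$ queries to the adjacency matrix. In this article, we show that quantum algorithms need polynomially less. We assume a constant number of labels, quantum access to the adjacency matrix and, for the time bounds, quantum read access to classical memory. We compute the largest crisp bisimulation of a fuzzy labeled graph with $l$ different edge degrees in time $\tO(\min\{n^{3/2}\sqrt{l},\,n^{7/4}\})$. In particular, strong bisimilarity of ordinary transition systems takes time $\tO(n^{3/2})$. When successors are counted up to a bound $k\le n$, we obtain time $\tO(n^{3/2}\sqrt{kl})$. We also prove that $\Omega(n^{3/2}\sqrt{k})$ quantum queries are necessary, even for comparing two vertices of a crisp graph. For bounded $l$, this determines the quantum complexity up to logarithmic factors for every $k$, from $n^{3/2}$ without counting to $n^2$ with unbounded counting.
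\end{abstract}

\section{Introduction}
\label{sec:intro}

Bisimulation is the standard way of identifying states that behave alike, and the quotient by the largest bisimulation is the standard way of making a system smaller. The notion has been carried over to fuzzy transition systems~\cite{CCK11}, fuzzy automata~\cite{CIDB12} and other structures whose edges have degrees. Nguyen and Tran~\cite{NT} treat these structures uniformly as fuzzy labeled graphs and distinguish two settings for crisp bisimulation. In the first one, equivalent vertices must agree on the greatest degree of an edge into each equivalence class. In the second one, with counting successors, they must agree on the number of edges of each degree into each class. On crisp graphs, the two settings are strong bisimilarity and directed colour refinement.

This work studies how fast a quantum computer can solve these problems. Throughout, $n$ is the number of vertices, $m$ the number of nonzero edges and $l$ the number of different nonzero degrees of edges. The symbols $\tO$ and $\tTheta$ hide factors polylogarithmic in~$n$.

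\subsection{Related Work}

Building on Hopcroft's rule of processing the smaller half~\cite{Hop71}, Paige and Tarjan~\cite{PT87} solved both problems for crisp graphs in time $O((m+n)\log n)$. For fuzzy graphs, Nguyen and Tran~\cite{NT} obtained $O((m\log l+n)\log n)$ in the first setting and $O((m\log m+n)\log n)$ in the second. Wi{\ss}mann {\em et al.}~\cite{WDMS} and Jacobs and Wi{\ss}mann~\cite{JW23} gave generic algorithms that also cover weighted systems. A recent overview of algorithms for fuzzy structures can be found in~\cite{Ng26}. Berkholz {\em et al.}~\cite{BBG17} and Groote {\em et al.}~\cite{GMV23} proved $\Omega((m+n)\log n)$ lower bounds for classes of classical partition refinement algorithms.

On the quantum side, D\"urr {\em et al.}~\cite{DHHM06} showed that connectivity and minimum spanning trees have query complexity $\Theta(n^{3/2})$ in the adjacency matrix model. Wang and Ying~\cite{WY} applied a quantum string algorithm to a minimization problem for a special class of deterministic automata. We know of no earlier quantum speedup for bisimulation on general graphs, crisp or fuzzy.

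We use the search with variable times introduced by Ambainis~\cite{Amb10}, in a form close to that of Ambainis {\em et al.}~\cite{AKV23}. Our lower bounds combine known results on query complexity with gadgets of the kind used in~\cite{BGS92,CFI92}.

\subsection{Motivation and Our Contributions}

Classically, the algorithms of~\cite{PT87,NT} leave only logarithmic factors to be gained, and the two settings cost about the same. It is not clear that quantum search helps. Partition refinement can take $n-1$ steps, each depending on the previous ones, and a direct quantum search for the next unstable block costs about $n$ per step. Moreover, the algorithms of~\cite{PT87,NT} owe their speed to counters, or block-edges, kept for pairs of a vertex and a block. These tell them what remains in the larger half of a block without scanning it. Maintaining them requires reading all edges.

We show how to do without the counters. The results below hold for a constant number of labels, in the model of Section~\ref{sec:prel}, and the quantum algorithms succeed with high probability.
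\begin{enumerate}
\item If successors are counted up to $k$, where $1\le k\le n$, then the partition corresponding to the largest bisimulation can be computed in quantum time $\tO(n^{3/2}\sqrt{kl})$ (Theorem~\ref{thm:main}). The two settings of~\cite{NT} are the cases $k=1$ and $k=n$.
\item For $k=1$, time $\tO(n^{7/4})$ suffices however large $l$ is (Theorem~\ref{thm:any}).
\item Deciding whether two given vertices of a crisp graph with two edge labels are equivalent takes $\Omega(n^{3/2}\sqrt{k})$ quantum queries (Theorem~\ref{thm:lower}). So the first result is optimal up to logarithmic factors when $l$ is bounded.
\item If the graph is given by sorted successor lists, $m\ge n$ and $l$ is bounded, then the quantum complexity is $\tTheta(\min\{m,n^{3/2}\})$ without counting and $\tTheta(m)$ with counting successors (Corollary~\ref{cor:lists}).
\end{enumerate}

The first result rests on the following observation. The counter for the larger half matters only at the moment when it drops below $k$. The farther it is from $k$, the cheaper it is to confirm that this moment is not the present one, and these costs add up to a harmonic sum. The same observation gives a classical algorithm with $O(n)$ words of working memory (Proposition~\ref{prop:space}). The second result uses a data structure that answers queries for row maxima of a matrix under deletions of columns, without following every change of a maximum.

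For $k=1$ and unrestricted $l$ our bounds do not meet: the complexity lies between $\Omega(n^{3/2})$ and $\tO(n^{7/4})$.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} defines the problem and the model of computation. Section~\ref{sec:skeleton} gives the skeleton of the algorithm and reduces the problem to a search task. Section~\ref{sec:details} solves that task and analyzes the complexity. Section~\ref{sec:any} deals with arbitrarily many degrees, and Section~\ref{sec:lower} proves the lower bounds. We conclude in Section~\ref{sec:conc}.

\section{Preliminaries}
\label{sec:prel}

Following~\cite{NT}, a {\em fuzzy graph} is a structure $G=\tuple{V,E,L,\SV,\SE}$ with $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. It is {\em crisp} if all these values are 0 or 1. We take $V=\{1,\ldots,n\}$ with $n\ge2$ and assume, as in~\cite{NT}, that $|\SV|$ and $|\SE|$ are bounded by a constant. Let $D$ be the set of nonzero values of $E$, and assume that $l=|D|\ge1$. Logarithms are to base 2 unless stated otherwise.

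Fix $k$ with $1\le k\le n$. For $x\in V$, $r\in\SE$, $Y\subseteq V$ and $d\in D$, let
\[ c_d(x,r,Y)=|\{y\in Y\mid E(x,r,y)\ge d\}|. \]
The {\em signature} $\sig(x,r,Y)$ is the sorted list of the $k$ greatest nonzero values $E(x,r,y)$ with $y\in Y$, with multiplicities. If there are fewer than $k$ such values, it lists all of them. Two signatures are equal iff the corresponding numbers $\min\{k,c_d\}$ are equal for all $d\in D$.

A partition of $V$ is {\em stable with respect to $\tuple{Y,r}$} if $\sig(\cdot,r,Y)$ is constant on each of its blocks. It is {\em $k$-stable} if $L$ is constant on each block and the partition is stable with respect to $\tuple{Y,r}$ for each of its blocks $Y$ and each $r\in\SE$. The signature for a disjoint union is determined by the signatures for its parts, which gives the following lemma.

\begin{lemma}\label{lem:union}
A partition that is stable with respect to $\tuple{Y_1,r},\ldots,\tuple{Y_j,r}$, where the sets $Y_i$ are pairwise disjoint, is stable with respect to $\tuple{Y_1\cup\cdots\cup Y_j,r}$.
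\end{lemma}

Our problem is to compute the coarsest $k$-stable partition, which exists by Theorem~\ref{thm:correct} below. We denote its equivalence relation by $\sim_k$. By Lemma~\ref{lem:union} and~\cite[Lemmas~3.2 and~5.2]{NT}, $\sim_1$ is the largest crisp bisimulation of $G$, and $\sim_n$ is the largest crisp bisimulation of $G$ with counting successors.

\medskip\noindent{\bf The model.}
An algorithm is a classical random access machine that can run quantum subroutines. Degrees are numbers with polylogarithmically many bits, and we only compare them. A subroutine can query the values $E(x,r,y)$ and $L(x)(p)$ in superposition. It can also read the classical memory in superposition at polylogarithmic cost, but cannot write to it. The assumption about the memory affects only the running time, not the number of queries. All our subroutines use polylogarithmically many qubits.

A probability is {\em negligible} if it can be made at most $n^{-C}$, for any chosen constant $C$, without changing the $\tO$ bounds. Our algorithms make polynomially many calls to subroutines, so negligible errors can be added up. We use the following standard tools for a list of $M\le n$ values with access time $\tO(1)$. Each has negligible error.
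\begin{description}
\item[(Q1)] A greatest value and its position can be found in time $\tO(\sqrt{M})$~\cite{DH96}. The $k$ greatest values can be found in time $\tO(\sqrt{kM})$~\cite{DHHM06}.
\item[(Q2)] Let $a\ge0$ and $\Delta\ge1$ be integers, and let $c$ be the number of values that are at least a given $d$. There is a test that answers ``small'' if $c\le a$ and ``large'' if $c\ge a+\Delta$, in time $\tO(1+\sqrt{(a+\Delta)M}/\Delta)$. By binary search with $\Delta=1$, the number $\min\{k,c\}$ can be computed in time $\tO(\sqrt{kM})$.
\end{description}
The test in (Q2) is quantum counting~\cite{BHMT02}. With $T$ queries, it estimates $c$ with error at most $2\pi\sqrt{cM}/T+\pi^2M/T^2$ and success probability at least $8/\pi^2$. One takes $T$ to be a large constant multiple of $\sqrt{(a+\Delta)M}/\Delta$, compares the estimate with $a+\Delta/2$, and repeats. The first part of (Q1) and both parts of (Q2) can be run inside other quantum subroutines by deferring measurements. The second part of (Q1) will be called only by the classical machine.

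\section{The Skeleton of the Algorithm}
\label{sec:skeleton}

As in~\cite{PT87,NT}, we maintain a partition $\bbP$ and a coarser partition $\bbQ$. As in~\cite{VL08}, the vertices are kept in an array $A[1..n]$ in which every block occupies an interval. Algorithm~\ref{alg} shows the skeleton. The call $\Refine(Z,r)$ splits every block of $\bbP$ according to the values of $\sig(\cdot,r,Z)$. It permutes vertices only inside the blocks being split, so the blocks of $\bbQ$ remain intervals.

\begin{algorithm}[ht]
\caption{The skeleton}\label{alg}
\KwIn{a fuzzy graph $G$ and a number $k$.}
\KwOut{the coarsest $k$-stable partition of $V$.}
let $\bbP$ group the vertices $x$ by $L(x)$ and the signatures $\sig(x,r,V)$, $r\in\SE$\;
$\bbQ:=\{V\}$\;
\While{$\bbQ\ne\bbP$}{
  choose $Y\in\bbQ$ that contains at least two blocks of $\bbP$\;
  cut $Y$ at a boundary between blocks of $\bbP$ into intervals $S$ and $R$ with $|S|\le|R|$\;
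  replace $Y$ in $\bbQ$ by $S$ and $R$\;
  \ForEach{$r\in\SE$}{
    $\Refine(S,r)$\;
    $\Refine(R,r)$\;
  }
}
\Return $\bbP$\;
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg} stops after at most $n-1$ iterations. Its result is $k$-stable and is refined by every $k$-stable partition. At the start of each iteration, $\bbP$ is stable with respect to $\tuple{Y,r}$ for all $Y\in\bbQ$ and $r\in\SE$.
\end{theorem}

\begin{proof}
Each iteration adds a block to $\bbQ$, which gives the first assertion. The last assertion holds initially. It is restored for the two new blocks of $\bbQ$ by the calls of $\Refine$, and refining $\bbP$ preserves it for the others. Since $\bbP=\bbQ$ at the end, the result is $k$-stable.

Let $\bbS$ be $k$-stable. By Lemma~\ref{lem:union}, it refines the initial $\bbP$. If it refines $\bbP$ at the start of an iteration, then $S$ and $R$ are unions of blocks of $\bbS$. By Lemma~\ref{lem:union} again, the iteration does not separate two vertices of a block of $\bbS$.
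\end{proof}

\begin{corollary}\label{cor:fix}
We have $x\sim_k x'$ iff $L(x)=L(x')$ and $\sig(x,r,Y)=\sig(x',r,Y)$ for all $r\in\SE$ and all classes $Y$ of $\sim_k$.
\end{corollary}

\begin{proof}
The ``only if'' part is $k$-stability. For the converse, merging the classes of $x$ and $x'$ gives a $k$-stable partition by Lemma~\ref{lem:union}, so these classes coincide.
\end{proof}

We cannot afford to look at every vertex in every call of $\Refine(Z,r)$. Call a position $i<n$ a {\em break} if $A[i]$ and $A[i+1]$ lie in the same block of $\bbP$ and
\[ \sig(A[i],r,Z)\ne\sig(A[i+1],r,Z). \]
The procedure first finds all breaks. They cut the blocks into {\em runs} on which the signature is constant. In every block with a break, it computes the signature of one vertex of each run and sorts the runs by signature. This yields the parts of the block and their sizes. One largest part keeps the name of the block, and the vertices of the other parts are called {\em moved}. They are swapped to the end of the interval, grouped by part, and given new block names.

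\begin{example}
Let $k=1$, and let a block occupy the positions $1,\ldots,6$, with signatures $1,1,0.5,1,1,0.5$. The breaks are 2, 3 and 5, so there are four runs. The vertices at the positions 3 and 6 are moved.
\end{example}

\begin{lemma}\label{lem:book}
The following assertions hold for every run of Algorithm~\ref{alg}.
\begin{enumerate}
\item The sizes of the sets $S$ add up to at most $n\log n$.
\item There are at most $2n\log n$ breaks in all calls of $\Refine$ together.
\item Everything except finding the breaks takes time $\tO(n^{3/2}\sqrt{k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
When a vertex belongs to $S$, its block in $\bbQ$ is at least halved. When it is moved, its block in $\bbP$ is at least halved. Each of these events thus happens at most $\log n$ times per vertex. At a break, at least one of the two vertices is moved, and each vertex takes part in at most two breaks of a call. This proves the first two assertions.

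Including the initialization, we compute and sort $O(n\log n)$ signatures. Each takes time $\tO(\sqrt{kn})$ by (Q1), and a comparison takes time $\tO(k)$, where $k\le\sqrt{kn}$. The positions of the moved vertices are known from the runs, so rearranging $A$ takes time $\tO(1)$ per moved vertex. Finally, we keep the boundaries of $\bbQ$ in a search tree and the other boundaries of $\bbP$ on a stack. Then $Y$, $S$ and $R$ are found in time $\tO(1)$.
\end{proof}

\section{Implementation Details and Complexity Analysis}
\label{sec:details}

It remains to find the breaks. For $S$, a plain quantum search is fast enough. For $R$, we pass the candidates through a sequence of increasingly expensive tests, and we show that few of them reach the expensive ones.

\subsection{Searching with Filters}

Consider $M$ items, where $M$ is at most polynomial in $n$. A {\em filter} is a quantum subroutine that accepts or rejects a given item. Let $F_1,\ldots,F_J$ be filters with separate workspaces and running times $t_1,\ldots,t_J\ge1$, where $J=O(\log n)$. Let $s_j$ be the expected number of items accepted by all of $F_1,\ldots,F_j$, so that $s_0=M$. The filters {\em recognize} a set $B$ if each item of $B$ passes all of them with probability at least $1/2$, and each other item does so with negligible probability. Define
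\[ T=\sum_{j=1}^J t_j\sqrt{s_{j-1}}. \]

The next lemma is a version of search with variable times~\cite{Amb10,AKV23}. We include a proof because our filters are probabilistic and the numbers $s_j$ are not known to the algorithm.

\begin{lemma}\label{lem:search}
If the filters recognize $B$, then an element of $B$ can be found, or $B=\emptyset$ reported, in time $\tO(T/\sqrt{b})$, where $b=\max\{1,|B|\}$. The probability that the answer or the time bound fails is negligible.
\end{lemma}

\begin{proof}
Let $H=\lceil\log_9M\rceil$ and $\delta=1/(8H+8)$. We build a circuit $\mC$, which at first prepares the uniform superposition of the items and accepts. Let $p$ denote its current acceptance probability. By running $\mC$ a total of $O(\delta^{-1}\log n)$ times, we can classify $p$ as {\em low} or {\em high} so that, up to a negligible error, low implies $p\le\delta$ and high implies $p\ge\delta/4$.

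Set $h=0$. For $j=1,\ldots,J$, do the following.
\begin{itemize}
\item Append $F_j$ to $\mC$. The new circuit accepts iff the old one and $F_j$ both accept.
\item While $p$ is low: if $9^h\ge M$, report $B=\emptyset$ and stop; otherwise replace $\mC$ by one round of amplitude amplification of $\mC$ and increase $h$ by 1.
\end{itemize}
At the end, run $\mC$ until it accepts, and return the item.

A round uses $\mC$ or its inverse three times and multiplies the accepting component of the state by $3-4p$~\cite{BHMT02}. Hence, at stage $j$, the accepting component is that of the circuit without amplification, multiplied by a number $\lambda$ with $(3-4\delta)^h\le\lambda\le3^h$. Since $h\le H$, we have $(1-4\delta/3)^{2h}\ge2/3$, and therefore
\begin{equation}\label{eq:p}
\tfrac23\cdot9^hs_j/M\;\le\;p\;\le\;9^hs_j/M.
\end{equation}

Suppose that $B\ne\emptyset$. Then $s_j\ge|B|/2$, so a low $p$ implies $9^h\le3\delta M/|B|<M/|B|$. Thus $B=\emptyset$ is not reported. Moreover, whether $B$ is empty or not, we always have $9^h\le9M/b$. In particular, $\lambda^2\le9M$, so the probability that the final circuit accepts an item outside $B$ is negligible. Consequently, if $B=\emptyset$, then $p$ cannot be high at stage $J$ and the algorithm reports $B=\emptyset$. Otherwise it returns an element of $B$.

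Let $h_j$ be the value of $h$ when $F_j$ is appended. Just before that moment $p\ge\delta/4$, so $9^{h_j}\ge\delta M/(4s_{j-1})$ by~\eqref{eq:p}. Every later circuit uses $F_j$ or its inverse
\[ 3^{h-h_j}\le6\sqrt{s_{j-1}/(\delta b)} \]
times. It also contains $O(3^h)=O(\sqrt{s_0/b})$ reflections and preparations of the uniform superposition. So each circuit runs in time $\tO(T/\sqrt b)$, and we run circuits $O((J+H)\delta^{-1}\log n)$ times.
\end{proof}

\begin{corollary}\label{cor:all}
Suppose that each item has a key computable in time $\tO(1)$, and that the items of $B$ have $\beta$ different keys. These keys can be listed in time $\tO(T\sqrt{\beta+1})$, with negligible failure probability.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:search} repeatedly, letting $F_1$ also reject the items whose keys have been found. This does not increase any $s_j$. While $i$ keys are missing, at least $i$ items of $B$ remain. The bound follows from $1+\sum_{i=1}^{\beta}i^{-1/2}=O(\sqrt{\beta+1})$.
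\end{proof}

As a first application, take the triples $\tuple{x,r,y}$ as items and their degrees as keys, with one filter that accepts the nonzero edges. This lists $D$ in time $\tO(n\sqrt l)$. For the rest of this section, the quantum algorithm keeps $D$ in a table.

\subsection{The Gaps of the Counters}

Consider an iteration that cuts $Y$ into $S$ and $R$, and fix $r\in\SE$. A pair $\tuple{x,d}\in V\times D$ is {\em touched} if $c_d(x,r,S)\ge1$. For such a pair, let
\[ \gap(x,d)=\max\{\,0,\ \ c_d(x,r,R)-k+1,\ \ k-c_d(x,r,Y)\,\}. \]
The gap is at most $n$, and it is 0 iff $c_d(x,r,R)<k\le c_d(x,r,Y)$.

\begin{lemma}\label{lem:critical}
Let $x$ and $x'$ lie in the same block of $\bbP$ when $\Refine(R,r)$ is called. If $\min\{k,c_d(x,r,R)\}\ne\min\{k,c_d(x',r,R)\}$, then $\tuple{x,d}$ and $\tuple{x',d}$ are touched, and one of them has gap~0.
\end{lemma}

\begin{proof}
At this moment $\bbP$ is stable with respect to both $\tuple{Y,r}$ and $\tuple{S,r}$. By symmetry, assume that $c_d(x,r,R)<\min\{k,c_d(x',r,R)\}$.

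Suppose that $c_d(x,r,Y)<k$. Then also $c_d(x,r,S)<k$, and stability gives $c_d(x',r,Y)=c_d(x,r,Y)$ and $c_d(x',r,S)=c_d(x,r,S)$. Subtracting, we get $c_d(x',r,R)=c_d(x,r,R)$, a contradiction. Hence $c_d(x,r,R)<k\le c_d(x,r,Y)$. So $\tuple{x,d}$ is touched and has gap 0. The pair $\tuple{x',d}$ is touched by stability with respect to $\tuple{S,r}$.
\end{proof}

Define the {\em weight} of the call $\Refine(R,r)$ to be
\[ \Phi=\sum_{\tuple{x,d}\textrm{ touched}}\frac{|Y|}{\gap(x,d)+1}. \]
A single weight can be of order $ln^2$. The next lemma says that the sum of all weights is not much larger.

To prove it, we group the iterations into chains. Let $U$ be $V$ or the set $S$ of some iteration. The {\em chain} of $U$ is the sequence $U=Y_1\supset Y_2\supset\cdots$, where $Y_{i+1}$ is the set $R$ of the iteration that cuts $Y_i$. Every iteration belongs to exactly one chain. By Lemma~\ref{lem:book},
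\begin{equation}\label{eq:chains}
\sum_U|U|\le n(1+\log n).
\end{equation}

\begin{lemma}\label{lem:weights}
The weights of all calls $\Refine(R,r)$ in a run add up to $O(ln^2\log^2n)$.
\end{lemma}

\begin{proof}
Fix $x$, $r$, $d$ and a chain $U=Y_1\supset Y_2\supset\cdots$. The numbers $a_i=c_d(x,r,Y_i)$ are nonincreasing, and $\tuple{x,d}$ is touched in the $i$-th iteration of the chain iff $a_{i+1}<a_i$. Consider only these iterations.

The gap is 0 in at most one of them, as this requires $a_{i+1}<k\le a_i$. A gap $g\ge1$ requires $a_{i+1}=k-1+g$ or $a_i=k-g$, and each of these equalities holds in at most one of them. So every value of the gap occurs at most twice. The contribution of $x$, $r$, $d$ and the chain is therefore at most
\[ 2|U|\sum_{g=0}^n\frac1{g+1}=O(|U|\log n). \]
Summing over the $O(ln)$ triples $\tuple{x,r,d}$ and using~\eqref{eq:chains} completes the proof.
\end{proof}

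\subsection{Finding the Breaks}

In a call $\Refine(Z,r)$, the items are the pairs $\tuple{i,d}$ with $1\le i<n$ and $d\in D$, and the key of $\tuple{i,d}$ is $i$. Let $B$ consist of the items for which $A[i]$ and $A[i+1]$ lie in the same block and
\begin{equation}\label{eq:differ}
\min\{k,c_d(A[i],r,Z)\}\ne\min\{k,c_d(A[i+1],r,Z)\}.
\end{equation}
The keys of the items of $B$ are exactly the breaks.

\begin{lemma}\label{lem:breaks}
The $\beta$ breaks of a call $\Refine(S,r)$ or $\Refine(R,r)$ can be found in time
\[ \tO\Big(\sqrt{(\beta+1)\,k\,(ln|S|+\Phi)}\Big), \]
where $\Phi$ is 0 in the first case and the weight of the call in the second.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:all}, it suffices to give $O(\log n)$ filters that recognize $B$ and satisfy $t_j^2s_{j-1}=\tO(k(ln|S|+\Phi))$ for all $j$.

For $\Refine(S,r)$, one filter decides membership in $B$ by (Q2). It has $t_1=\tO(\sqrt{k|S|})$, and $s_0\le ln$.

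For $\Refine(R,r)$, we apply the following filters to $\tuple{i,d}$, in this order.
\begin{enumerate}
\item Accept iff $A[i]$ and $A[i+1]$ lie in the same block and both $\tuple{A[i],d}$ and $\tuple{A[i+1],d}$ are touched.
\item For each $\Delta=2^{\lceil\log n\rceil},\ldots,4,2,1$, there is one filter. It runs two tests from (Q2) for each $x\in\{A[i],A[i+1]\}$. The first distinguishes $c_d(x,r,R)\le k-1$ from $c_d(x,r,R)\ge k-1+\Delta$. The second, used only if $\Delta\le k$, distinguishes $c_d(x,r,Y)\le k-\Delta$ from $c_d(x,r,Y)\ge k$. The vertex $x$ is {\em dismissed} if the first test answers ``large'' or the second answers ``small''. The filter rejects iff both vertices are dismissed.
\item Accept iff \eqref{eq:differ} holds for $Z=R$.
\end{enumerate}
Up to negligible errors, the filter for $\Delta$ dismisses $x$ if $\gap(x,d)\ge\Delta$ and does not dismiss $x$ if $\gap(x,d)=0$. So every item of $B$ passes all filters by Lemma~\ref{lem:critical}. Every other item is rejected by the first or the last filter.

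The first filter has $t_1^2s_0=\tO(ln|S|)$. Since $k-1+\Delta\le k\Delta$, the filter for $\Delta$ runs in time $\tO(1+\sqrt{k|Y|/\Delta})$. An item that reaches this filter involves a touched pair with gap less than $2\Delta$. For the greatest $\Delta$ this holds because gaps are at most $n$, and for the others it is ensured by the preceding filter. Each such pair contributes at least $|Y|/(2\Delta)$ to $\Phi$ and is involved in at most two items. So at most $\min\{ln,\,4\Delta\Phi/|Y|\}$ items reach the filter, and for it $t_j^2s_{j-1}=\tO(ln+k\Phi)$.

Similarly, an item that reaches the last filter involves a pair with gap 0, so there are at most $2\Phi/|Y|$ such items. That filter runs in time $\tO(\sqrt{k|Y|})$, which gives $\tO(k\Phi)$. The errors of the tests add only negligible amounts to the numbers $s_j$.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
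In the model of Section~\ref{sec:prel}, there is a quantum algorithm that, given a fuzzy graph and $1\le k\le n$, computes the partition corresponding to $\sim_k$ in time $\tO(n^{3/2}\sqrt{kl})$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
List $D$, and run Algorithm~\ref{alg} using Lemma~\ref{lem:breaks}. Index the $O(n)$ calls of $\Refine$ by $t$. By the Cauchy--Schwarz inequality, all breaks are found in time
\[ \tO\Bigg(\sqrt{\sum_t(\beta_t+1)}\ \cdot\ \sqrt{k\sum_t\big(ln|S_t|+\Phi_t\big)}\Bigg). \]
The first sum is $O(n\log n)$ by Lemma~\ref{lem:book}. The second is $O(ln^2\log^2n)$ by Lemmas~\ref{lem:book} and~\ref{lem:weights}. The remaining work is covered by Lemma~\ref{lem:book}, and correctness by Theorem~\ref{thm:correct}.
\end{proof}

Lemma~\ref{lem:weights} also has a classical consequence. The counters of~\cite{PT87,NT} can occupy $\Theta(m)$ words. For dense graphs with few degrees they can be dropped at little cost in time.

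\begin{proposition}\label{prop:space}
Given read-only access to the values of $E$ and $L$, with unit-cost queries and comparisons and one word per degree, a classical Las Vegas algorithm computes the partition corresponding to $\sim_1$ in expected time $O(ln^2\log^2n)$, using $O(n)$ words of memory.
\end{proposition}

\begin{proof}
In an iteration, let $a(x)$ and $b(x)$ be the greatest values of $E(x,r,y)$ over $S$ and over $R$, respectively. We compute all $a(x)$ in time $O(n|S|)$ and refine by them. After that, $a$ and $\max\{a,b\}$ are constant on each block. Refining by $b$ is thus the same as refining by $\min\{a,b\}$.

If $a(x)=0$, this minimum is 0. Otherwise we probe up to $|R|$ random elements $y\in R$, and we stop with the answer $a(x)$ as soon as $E(x,r,y)\ge a(x)$. If all probes fail, we scan $R$. The pair $\tuple{x,a(x)}$ is touched, and for $k=1$ its gap is the number of such elements $y$. Hence the expected time for all $x$ is $O(n+\Phi)$. The breaks are found by scanning $A$. The time bound follows from Lemmas~\ref{lem:book} and~\ref{lem:weights}. Only the two partitions and the values for the current call are stored.
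\end{proof}

\section{Fuzzy Graphs with Arbitrarily Many Degrees}
\label{sec:any}

In this section, $k=1$. Theorem~\ref{thm:main} gives no speedup when $l\ge n$, and the following example shows why.

\begin{example}
Suppose that a chain loses its vertices $y_1,y_2,\ldots$ one at a time, and that $E(x,r,y_1)>E(x,r,y_2)>\cdots$ for all $x$. Then every iteration changes the greatest degree of an edge from every $x$ into the current set. Recomputing it from scratch is too slow. Storing it is also too slow, because there can be $\Omega(n^2)$ changes.
\end{example}

Fix $r\in\SE$ and view $E(\cdot,r,\cdot)$ as a matrix. Let $W$ be a set of columns that is initially $U$ and is changed only by deletions. A query $\Best(x)$ returns a column $y\in W$ that maximizes $E(x,r,y)$, or reports that $W$ is empty.

We let each row remember one good column, but we limit the number of rows that may remember the same column. The few columns that reach the limit are searched in every query. Setting aside overloaded elements is similar in spirit to the pruning step in Chan's dynamic convex hull structure~\cite{Chan10}.

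\begin{lemma}\label{lem:maxima}
For each integer $j$ with $1\le2^j\le n$, there is a data structure $\mD_j$ in classical memory with the following properties.
\begin{enumerate}
\item $\Best(x)$ is answered in time $\tO(\sqrt{n/2^j})$ by a quantum subroutine that only reads the structure.
\item The initialization and all deletions together take time $\tO(n+|U|\sqrt{2^jn})$.
\end{enumerate}
The error probability is negligible.
\end{lemma}

\begin{proof}
The structure $\mD_0$ stores $W$ in an array and answers queries by (Q1).

Let $j\ge1$. In $\mD_j$, each row {\em holds} at most one column of $W$, and each column has a list of its holders. A column with $2^j$ holders is {\em full}. We store the set $F$ of full columns in an array, and we keep an instance of $\mD_{j-1}$ for $W\setminus F$.

The operation $\Assign(x)$ is applied to a row that holds nothing. If $W\setminus F$ is empty, it does nothing. Otherwise it asks $\mD_{j-1}$ for a best column $y\in W\setminus F$ for $x$ and makes $x$ a holder of $y$. If $y$ becomes full, it is added to $F$ and deleted from $\mD_{j-1}$.

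To initialize $\mD_j$, we set $F=\emptyset$, initialize $\mD_{j-1}$ with $U$, and call $\Assign(x)$ for every row $x$. To delete $y$, we remove it from $F$ or from $\mD_{j-1}$, release its holders, and call $\Assign$ for each of them.

A column loses holders only when it is deleted. So a full column stays full until it is deleted, and $W\setminus F$ only shrinks. If $x$ holds $y$, then $y\in W$, and $y$ is still at least as good for $x$ as every column of $W\setminus F$. If $x$ holds nothing after an update is completed, then $W\setminus F$ is empty. Therefore $\Best(x)$ can be answered by applying (Q1) to $F$ and the column held by $x$, if any. Different full columns have disjoint sets of holders, so $|F|\le n/2^j$. This proves the first assertion.

Each column gets at most $2^j$ holders during its whole life. Hence $\mD_j$ makes at most $2^j|U|$ queries to $\mD_{j-1}$, and each costs $\tO(\sqrt{n/2^{j-1}})$. Apart from the initialization and deletions of its single instance of $\mD_{j-1}$, the structure $\mD_j$ thus spends time $\tO(n+|U|\sqrt{2^jn})$. Queries are not recursive, so the hidden factor does not depend on $j$. Adding up over the levels $j,j-1,\ldots,0$ proves the second assertion.
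\end{proof}

\begin{theorem}\label{thm:any}
In the model of Section~\ref{sec:prel}, there is a quantum algorithm that computes the partition corresponding to the largest crisp bisimulation of a fuzzy graph in time $\tO(\min\{n^{3/2}\sqrt l,\,n^{7/4}\})$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Start listing $D$ and stop if more than $\sqrt n$ degrees are found. This takes time $\tO(n^{3/2})$. If $l\le\sqrt n$, use Theorem~\ref{thm:main}. Otherwise run Algorithm~\ref{alg} as follows.

Let $j=\lceil\frac12\log n\rceil$. For each $r\in\SE$ and each chain whose first set $U$ has at least $\sqrt n$ elements, maintain $\mD_j$ for the current set of the chain. That is, when this set is cut into $S$ and $R$, delete the elements of $S$ before calling $\Refine$. By~\eqref{eq:chains}, there are $\tO(\sqrt n)$ such chains. By Lemma~\ref{lem:maxima} and~\eqref{eq:chains}, all these structures take time $\tO(n^{3/2}+n\cdot n^{3/4})=\tO(n^{7/4})$.

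Now $\sig(x,r,R)$ can always be computed by a quantum subroutine in time $\tO(n^{1/4})$. We use $\mD_j$ if the chain has such a structure. Otherwise $|R|<\sqrt n$ and we use (Q1).

To find the breaks, apply Corollary~\ref{cor:all} with the positions as items and keys, and with one filter that checks the blocks and compares the two signatures. A call with $\beta$ breaks takes time $\tO(\sqrt{(\beta+1)n|S|})$ for $S$ and $\tO(n^{3/4}\sqrt{\beta+1})$ for $R$. By Lemma~\ref{lem:book} and the Cauchy--Schwarz inequality, these times add up to $\tO(n^{3/2})$ and $\tO(n^{7/4})$, respectively. The remaining work takes time $\tO(n^{3/2})$ by Lemma~\ref{lem:book}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Let $Q(f)$ denote the bounded-error quantum query complexity of a function $f$. We use the following published results.
\begin{description}
\item[(L1)] The parity of $N$ bits has complexity $\Omega(N)$. A symmetric function of $N$ bits that has different values at the Hamming weights $a-1$ and $a$, where $1\le a\le\lceil N/2\rceil$, has complexity $\Omega(\sqrt{aN})$~\cite{BBCMW01}.
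\item[(L2)] Deciding whether a string in $\{1,\ldots,q\}^{2q-2}$ contains every symbol takes $\Omega(q)$ queries to its symbols~\cite{BM12}.
\item[(L3)] Let $f$ be a Boolean function, and let $g$ be a function with values in $\{0,1\}$ on strings over a finite alphabet. The function $f(g(z_1),g(z_2),\ldots)$ of independent strings $z_1,z_2,\ldots$ has complexity $\Omega(Q(f)Q(g))$~\cite{HLS07,LMRSS11}.
\end{description}

The graphs below are crisp, have no vertex labels, and have two edge labels $r_1$ and $r_2$. We first recall how bisimulation evaluates monotone circuits (cf.~\cite{BGS92,CFI92}).

\begin{lemma}\label{lem:circuit}
For every $N$, there is a Boolean function $f$ of $2N$ variables with $Q(f)=\Omega(N)$ and the following property. A crisp graph with designated vertices $x_1,\ldots,x_{2N},x_*$ can be extended by $O(N)$ new vertices and $O(N)$ edges leaving them, so that for two new vertices $u$, $u'$ and every $k$,
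\[ u\not\sim_ku'\quad\textrm{iff}\quad f\big([x_1\not\sim_kx_*],\ldots,[x_{2N}\not\sim_kx_*]\big)=1. \]
The extension does not depend on the edges of the given graph.
\end{lemma}

\begin{proof}
We may assume $N\ge2$, since for $N=1$ a single OR gate will do. Name the variables $a_1,b_1,\ldots,a_N,b_N$. Let $o_1=a_1$, $e_1=b_1$ and
\[ o_i=(e_{i-1}\wedge a_i)\vee(o_{i-1}\wedge b_i),\qquad e_i=(e_{i-1}\wedge b_i)\vee(o_{i-1}\wedge a_i). \]
Let $f=o_N$. If $b_i=\neg a_i$ for all $i$, then $f$ is the parity of the $a_i$. So $Q(f)=\Omega(N)$.

We represent each gate $\gamma$ by vertices $\gamma^0$ and $\gamma^1$ that are inequivalent iff $\gamma$ is true. For the $i$-th input, these are $x_i$ and $x_*$. Let $\gamma$ have the inputs $\alpha$ and $\beta$. We use Corollary~\ref{cor:fix} in both of the following cases.

If $\gamma=\alpha\vee\beta$, then $\gamma^c$ gets an $r_1$-edge to $\alpha^c$ and an $r_2$-edge to $\beta^c$, for $c\in\{0,1\}$. Then $\gamma^0\sim_k\gamma^1$ iff $\alpha^0\sim_k\alpha^1$ and $\beta^0\sim_k\beta^1$.

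If $\gamma=\alpha\wedge\beta$, we add four vertices $w_{ab}$ with $a,b\in\{0,1\}$. The vertex $w_{ab}$ gets an $r_1$-edge to $\alpha^a$ and an $r_2$-edge to $\beta^b$. The vertex $\gamma^c$ gets $r_1$-edges to the two vertices $w_{ab}$ with $a\oplus b=c$. If $\alpha$ and $\beta$ are true, the four vertices are pairwise inequivalent, so $\gamma^0\not\sim_k\gamma^1$. If $\alpha$ is false, flipping $a$ is a bijection between the successors of $\gamma^0$ and those of $\gamma^1$ that preserves classes, so $\gamma^0\sim_k\gamma^1$. The case where $\beta$ is false is symmetric.

Finally, $u$ and $u'$ are the vertices of the output gate.
\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le k\le n$, deciding whether $u\sim_ku'$ for two given vertices of a crisp graph with $n$ vertices and two edge labels takes $\Omega(n^{3/2}\sqrt k)$ quantum queries to the adjacency matrix. In particular, the setting with counting successors takes $\Omega(n^2)$ queries.
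\end{theorem}

\begin{proof}
Let $N=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon>0$, and let $a=\min\{k,\lceil N/2\rceil\}$, so that $a=\Omega(k)$. Take $N$ vertices without outgoing edges, called sinks. Given $z_1,\ldots,z_{2N}\in\{0,1\}^N$, let $x_i$ have an $r_1$-edge to the $j$-th sink iff the $j$-th bit of $z_i$ is 1. Let $x_*$ have $r_1$-edges to exactly $a$ sinks. Apply Lemma~\ref{lem:circuit}, and add isolated vertices to reach $n$ vertices.

All sinks are equivalent. Hence $x_i\not\sim_kx_*$ iff $g(z_i)=1$, where $g(z)=[\min\{k,|z|\}\ne a]$ and $|z|$ is the Hamming weight. By (L1), $Q(g)=\Omega(\sqrt{aN})$. A query to the graph can be answered with $O(1)$ queries to the strings $z_i$. By (L3), deciding whether $u\sim_ku'$ takes $\Omega(N\sqrt{aN})=\Omega(n^{3/2}\sqrt k)$ queries.
\end{proof}

For comparison, classical randomized algorithms need $\Omega(n^2)$ queries already for $k=1$. In the graph above, a vertex with $r_1$-edges to all $x_i$ is bisimilar to $x_*$ iff all $2N^2$ bits are 0.

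We now turn to sparse graphs. A graph is given by {\em sorted successor lists} if, for each $x$ and $r$, one can query the number of nonzero $r$-edges leaving $x$, and the target and degree of the $j$-th of them in the order of the targets.

\begin{corollary}\label{cor:lists}
Consider fuzzy graphs with $n$ vertices, at most $m$ nonzero edges, where $n\le m\le n^2$, a bounded number $l$ of degrees, and a fixed number, at least two, of edge labels. If they are given by sorted successor lists, then the quantum query complexity, and also the time complexity with the memory access of Section~\ref{sec:prel}, is $\tTheta(\min\{m,n^{3/2}\})$ for computing $\sim_1$ and $\tTheta(m)$ for computing $\sim_n$.
\end{corollary}

\begin{proof}
The algorithms of~\cite{NT} run in time $\tO(m)$. A matrix query can be answered by binary search in a list, so Theorem~\ref{thm:main} applies as well. This gives the upper bounds.

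For the lower bounds, let $N=\lfloor\varepsilon n\rfloor$, and let $q$ and $t$ be parameters. All edges introduced here have the label $r_1$. Take a path $p_q\to\cdots\to p_1$, whose vertices are pairwise inequivalent. For $1\le j\le t$ and $1\le c\le q$, take a vertex $v_{j,c}$ with one edge, leading to $p_c$. Then $v_{j,c}\sim_kv_{j',c'}$ iff $c=c'$. Number these vertices in the lexicographic order of $\tuple{j,c}$.

A string $z\in\{1,\ldots,q\}^t$ is represented by a vertex with the successors $v_{1,z(1)},\ldots,v_{t,z(t)}$. This list is sorted, and its $j$-th entry depends only on $z(j)$. Let $x_1,\ldots,x_{2N}$ represent unknown strings, let $x_*$ represent a fixed string $z_*$, and apply Lemma~\ref{lem:circuit}. The graph has $O(N+tq)$ vertices and $O(Nt+tq)$ edges.

For $\sim_1$, let $q=\max\{2,\lfloor\min\{m/n,\sqrt N\}\rfloor\}$ and $t=2q-2$, and let $z_*$ contain every symbol. Then $x_i\sim_1x_*$ iff the $i$-th string contains every symbol. By (L2) and (L3), $\Omega(Nq)=\Omega(\min\{m,n^{3/2}\})$ queries are needed.

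For $\sim_n$, let $q=2$ and $t=2\lfloor\min\{m/n,N\}\rfloor$, and let $z_*$ contain each symbol $t/2$ times. Then $x_i\sim_nx_*$ iff the $i$-th string contains each symbol $t/2$ times. By (L1) and (L3), $\Omega(Nt)=\Omega(m)$ queries are needed.

In both cases, a small enough $\varepsilon$ gives at most $n$ vertices and at most $m$ edges, and we pad the graph with isolated vertices.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that a quantum computer can find the largest crisp bisimulation of a dense fuzzy graph in polynomially less time than is needed to read the graph. For a bounded number of degrees and labels, which includes ordinary transition systems over a fixed alphabet, the complexity in the adjacency matrix model is $\tTheta(n^{3/2}\sqrt k)$ when successors are counted up to $k$. The two settings of Nguyen and Tran have the same classical complexity up to logarithmic factors, but their quantum complexities differ polynomially. This remains true for arbitrarily many degrees, where the first setting takes time $\tO(n^{7/4})$ and the second needs $\Omega(n^2)$ queries.

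We have not determined whether the number of degrees really matters. The main open question is whether the largest crisp bisimulation of every fuzzy graph can be computed with $\tO(n^{3/2})$ quantum queries.

\end{document}
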